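# A Short Proof of a Corrected Oracle Theorem for the LASSO in Stochastic Frontier Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jung (2019) selects the fully efficient firms in a fixed-effect stochastic frontier model by an adaptive LASSO, and states an oracle theorem for a one-pass algorithm that implements it. We give a short proof of all the conclusions of that theorem. Selection of firms reduces to a deterministic comparison with one threshold, and the only limit theorem needed is Lindeberg's. To Jung's conditions on the i.i.d. errors, the design and the tuning parameters we add one: the largest firm-average error is negligible relative to the threshold. This is automatic when the errors have an exponential moment and the exponent of the inefficiency weights is at least one. It cannot be omitted, since the theorem as printed can fail with Gaussian errors when the exponent is below one. Given the other conditions, it holds if and only if selection is consistent for every constant multiple of the penalty and either sign of the errors.

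**Keywords** Panel Data, Stochastic Frontier, Adaptive LASSO, Oracle Property, Thresholding.

## 1 Introduction

In the fixed-effect frontier model of Schmidt and Sickles (1984), the firm with the largest estimated intercept defines the frontier. When many firms are fully efficient, this rule singles out the luckiest of them and overstates the frontier. Jung (2019) addresses the problem with the adaptive LASSO of Zou (2006), which sets some estimated inefficiencies to zero. The main theorem of that paper says that the efficient firms and the relevant inputs are recovered with probability approaching one (w.p.a.1), and that the remaining estimates are asymptotically normal.

Jung's proof bounds the mean squared errors of a preliminary and of a restricted estimator, and then splits the probability that an optimality condition fails into three parts. It takes the slope results from Zou (2006) and a bound on maxima from Park, Sickles and Simar (1998). The later version by Horrace, Jung and Lee (2023) also treats data-driven tuning, and its proofs start from uniform tail bounds at the rate $(\log N)/\sqrt T$. That version revises the assumptions (as we recall, with stronger tuning conditions). We therefore claim no priority for noticing that the 2019 conditions need repair, and our counterexamples concern only the 2019 statement.

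Our proof rests on one observation. There is a number $c$ such that a firm's penalty is at least $c$ if its preliminary inefficiency is at most $c$, and is below $c$ otherwise. If the noise is small relative to $c$ and the positive inefficiencies are large relative to $c$, every decision of the algorithm is correct. The frontier estimate is then a sample mean. No restricted penalized estimator, moment bound for estimated weights, or truncation argument is needed. The whole proof is in Appendix A, and it includes the slopes.

The theorem cannot be proved exactly as printed, because it is false (Example 5.1). Jung's proof checks the zero restrictions one firm at a time, while the conclusion concerns a growing number of firms at once. We keep every conclusion and add only the requirement that the largest firm-average error be $o_p(c)$. For errors with an exponential moment and a weight exponent of at least one, this follows from Jung's assumptions. That case includes the exponent 2 used in Jung's numerical work. In general, the requirement is implied by any valid set of hypotheses that contains our other assumptions and is unchanged by rescaling the penalty and reversing the sign of the errors (Proposition 5.1).

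Several ingredients are familiar. Zou (2006) and Pötscher and Schneider (2009) describe the adaptive LASSO as a thresholding rule in orthogonal designs, and our treatment of the slopes is a version of Zou's argument from the optimality conditions. Zhang, Jeng and Liu (2008) obtain selection consistency by placing a threshold between the uniform error of a preliminary estimator and the smallest signal. Fan, Tang and Shi (2018) use a similar separation for sparse incidental parameters, together with the profiling device of our Proposition 5.2. What we add is a direct argument of this kind for Jung's algorithm, where the frontier is unknown and changes at every step, and the converse.

Sections 2 and 3 describe the model and the algorithm, and Section 4 states the theorem. Section 5 examines its scope and is not used in its proof. Section 6 concludes, and the appendices contain the proofs.

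## 2 Adaptive LASSO for many efficient firms

### 2.1 Production function

The model is

$$y_{it}=\alpha_0+x_{it}'\beta_0+v_{it}-u_{0,i},\qquad i=1,\dots,N,\quad t=1,\dots,T. \tag{2.1}$$

The errors $v_{it}$ are i.i.d. with mean zero and variance $\sigma^2$. Their law does not depend on $(N,T)$, and they are independent of the inputs. The inefficiencies $u_{0,i}\ge0$ are nonrandom and may depend on $(N,T)$. The dimension of $\beta_0$ and its support $A=\{j:\beta_{0,j}\ne0\}$ are fixed.

Let $E=\{i:u_{0,i}=0\}$ be the set of efficient firms and $I$ its complement. We assume $|E|=N_0=\delta_0N$ for a fixed $\delta_0\in(0,1]$. Put $\eta=\min_{i\in I}u_{0,i}$, which may tend to zero, with $\eta=\infty$ if $I$ is empty.

Write $n=NT$. A bar with subscript $i$ denotes an average over time, and a bar with subscript $E$ an average over the efficient firms as well. Let $\ddot x_{it}=x_{it}-\bar x_i$ and $\ddot y_{it}=y_{it}-\bar y_i$, and define

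$$H=\frac1n\sum_{i,t}\ddot x_{it}\ddot x_{it}',\qquad z=\frac1{\sqrt n}\sum_{i,t}\ddot x_{it}v_{it}.$$

### 2.2 Adaptive LASSO estimator

Fix exponents $\gamma_\beta,\gamma>0$, where $\gamma$ is Jung's $\gamma_u$, and nonrandom tuning sequences $\Lambda,\Pi>0$. Let $\tilde\beta$ be the within estimator. The first step is

$$\hat\beta=\arg\min_b\ \sum_{i,t}(\ddot y_{it}-\ddot x_{it}'b)^2+\Lambda\sum_j|\tilde\beta_j|^{-\gamma_\beta}|b_j|. \tag{2.2}$$

A coefficient with infinite weight is set to zero. Next define

$$a_i=\bar y_i-\bar x_i'\hat\beta,\qquad \tilde a_i=\bar y_i-\bar x_i'\tilde\beta,\qquad \tilde u_i=\max_k\tilde a_k-\tilde a_i,\qquad \tau_i=\frac{\Pi}{2T\,\tilde u_i^{\gamma}}\in(0,\infty].$$

Thus $\tilde u_i$ is the usual fixed-effect estimate of inefficiency, and $\tau_i$ is the penalty on firm $i$. Jung also allows the weights to be computed with $a_i$ in place of $\tilde a_i$. Our proofs apply to either choice.

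Up to a factor $T$ and an additive constant, the second-step criterion is

$$\sum_i\{(a_i-\alpha+u_i)^2+2\tau_iu_i\},\qquad u_i\ge0. \tag{2.3}$$

## 3 Computation

Jung (2019, Section 3.1) gives a descent algorithm for (2.3) and omits its final loop to avoid shrinking the intercept. The asymptotic results there are stated to be for this modified algorithm, which is as follows.

1. List the firms in decreasing order of $a_i$, and put the first firm in a pool.
2. Let $m$ be the current average of the $a_k$ over the pool. Add the next firm $i$ if $m-a_i\le\tau_i$. Repeat until a firm is refused or none remains.
3. Let $\hat\alpha$ be the final value of $m$. Set $\hat u_i=0$ in the pool and $\hat u_i=\hat\alpha-a_i-\tau_i$ outside it.

The estimator is $(\hat\alpha,\hat\beta,\hat u_1,\dots,\hat u_N)$. The intercept is not penalized and is always part of the selected model. We return to the exact minimizer of (2.3) in Section 5.2.

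## 4 Asymptotic Theory

All limits are taken as $N,T\to\infty$. Assumptions 4.1–4.3 are taken from Jung's assumptions with the same numbers.

**Assumption 4.1** (i) $\max_{i,t}\|x_{it}\|=o_p(\sqrt N)$. (ii) W.p.a.1 the eigenvalues of $H$ lie in a fixed interval $[\underline\lambda,\overline\lambda]\subset(0,\infty)$.

Part (i) relaxes Jung's bounded inputs. Part (ii) is the bound on the within design that Jung records with this assumption. We do not need Jung's further eigenvalue bounds for selected models.

**Assumption 4.2** Let $T^*=T/(\log N)^2$.

(i) $\Lambda/\sqrt n\to0$ and $\Lambda n^{(\gamma_\beta-1)/2}\to\infty$.

(ii) $\Pi/\sqrt{T^*}\to0$ and $\Pi\,T^{*\gamma/2}/\sqrt T\to\infty$.

(iii) $\min_{j\in A}|\beta_{0,j}|$ is bounded away from zero, and $\Pi/(\sqrt{T^*}\,\eta^{\gamma})\to0$.

The first lemma settles the slopes.

**Lemma 4.1** *Under Assumptions 4.1 and 4.2, both $\tilde\beta-\beta_0$ and $\hat\beta-\beta_0$ are $O_p(n^{-1/2})$. The support of $\hat\beta$ is $A$ w.p.a.1, and*

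$$\sqrt n(\hat\beta_A-\beta_{0,A})=H_{AA}^{-1}z_A+o_p(1).$$

For the firms, define the threshold

$$c=\Big(\frac{\Pi}{2T}\Big)^{1/(1+\gamma)},\qquad\text{so that}\qquad \tau_i=c\,(c/\tilde u_i)^\gamma. \tag{4.1}$$

The second lemma involves no probability.

**Lemma 4.2** *Suppose that $\eta>2c$ and that, for every $i$, both $a_i$ and $\tilde a_i$ are within $c/2$ of $\alpha_0-u_{0,i}$. Then the final pool is $E$, so that $\hat\alpha=\bar a_E$. For every $i\in I$, we have $\hat u_i>0$ and $\tau_i\le c\,(2c/\eta)^\gamma$.*

Two assumptions remain. The first identifies the limiting variances, and the second is the one we add.

**Assumption 4.3** $H_{AA}\to_p\Sigma_{A,1}$ and $1+\delta_0\,\bar x_{E,A}'H_{AA}^{-1}\bar x_{E,A}\to_p\Sigma_\alpha$, where both limits are nonrandom.

**Assumption 4.4** $\max_{i\le N}|\bar v_i|=o_p(c)$.

**Theorem (Oracle Property)** *Under Assumptions 4.1–4.4, the estimator of Section 3 satisfies:*

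1. *Consistency in selection:* $\Pr\big(\{j:\hat\beta_j\ne0\}=A\text{ and }\{i:\hat u_i\ne0\}=I\big)\to1$.
2. *Asymptotic normality:*

   (a) $\sqrt{NT}(\hat\beta_A-\beta_{0,A})\to_dN(0,\sigma^2\Sigma_{A,1}^{-1})$;

   (b) $\sqrt{\delta_0NT}(\hat\alpha-\alpha_0)\to_dN(0,\sigma^2\Sigma_\alpha)$;

   (c) $\sqrt T(\hat u_i-u_{0,i})\to_dN(0,\sigma^2)$ *for each* $i\in I$.

The proof of part 1 uses independence of the errors only to show that $z=O_p(1)$. Selection consistency therefore also holds for dependent errors that satisfy this bound and Assumption 4.4.

## 5 Scope of the theorem

### 5.1 The noise condition

**Proposition 5.1** *Let Assumptions 4.1 and 4.2 hold.*

(a) *Suppose $\mathbb E e^{s|v_{11}|}<\infty$ for some $s>0$. Then Assumption 4.4 holds if $\gamma\ge1$. For any $\gamma>0$, it holds if $\Pi\,T^{(\gamma-1)/2}/(\log N)^{(1+\gamma)/2}\to\infty$.*

(b) *For any error law allowed in Section 2.1, with $q=\Pr(\bar v_1<-2c)$,*

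$$\Pr(\{i:\hat u_i=0\}=E)\le(1-q)^{N_0}+o(1).$$

(c) *Assumption 4.4 holds if and only if selection is consistent with penalty $K\Pi$ for every constant $K>0$, both for the errors $v_{it}$ and for the errors $-v_{it}$.*

Assumptions 4.1–4.3 are unaffected by the two changes in (c). In this sense Assumption 4.4 is the weakest addition to them that makes the theorem true.

The examples below share one design. Let $T$ be a multiple of four, and take

$$x_{it}=\big((-1)^t,(-1)^{\lceil t/2\rceil}\big)',\qquad \beta_0=(1,0)',\qquad \delta_0=\tfrac12,\qquad u_{0,i}=1\ \ (i\in I),$$

with $\gamma_\beta=2$ and $\Lambda=1$. Then $\bar x_i=0$ and $H$ is the identity. Assumptions 4.1–4.3 reduce to 4.2(ii), which each choice of $\Pi$ below satisfies.

**Example 5.1 (Gaussian errors, $\gamma<1$)** Take standard normal errors, $N=T$, and $\Pi=T^{(1-\gamma)/2}(\log N)^\kappa$ with $\gamma<\kappa<(1+\gamma)/2$. Then $c\sqrt T$ is a constant multiple of $(\log N)^{\kappa/(1+\gamma)}=o(\sqrt{\log N})$. Hence $q=N^{-o(1)}$ and $N_0q\to\infty$. By (b), the probability of correct selection tends to zero. Appendix B checks that Jung's additional eigenvalue bounds also hold here, so this is a counterexample to the printed theorem.

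**Example 5.2 (heavy tails, any $\gamma$)** Take Student errors with three degrees of freedom, $N=T^4$, and $\Pi=T^{1/2-\gamma/4}$. Since $c<1$ and the errors are symmetric, $q\ge\frac12\Pr(v_{11}<-2T)$, which is of order $T^{-3}$. Again $N_0q\to\infty$. Thus finite variance and Assumptions 4.1–4.3 do not suffice for any exponent.

### 5.2 The exact minimizer

The same threshold argument shows what happens when (2.3) is minimized exactly.

**Proposition 5.2** *Under Assumptions 4.1–4.4, conclusions 1, 2(a) and 2(c) also hold when the algorithm is replaced by exact minimization of (2.3). Conclusion 2(b) then holds if and only if*

$$b_{NT}:=\frac{\Pi}{2\sqrt{N_0T}}\sum_{i\in I}u_{0,i}^{-\gamma}\to0.$$

In the design above with Gaussian errors, $\gamma=2$, $N=T$ and $\Pi=T^{1/4}$, all four assumptions hold but $b_{NT}\to\infty$. Because $\bar x_i=0$, the joint criterion in Jung's equation (2.3) splits exactly into our (2.2) and (2.3), so 2(b) fails for its minimizer too. The theorem must therefore be read, as Jung indicates, as a statement about the modified algorithm.

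## 6 Conclusion

Under Assumptions 4.1–4.4, the threshold $c$ separates the noise from the smallest positive inefficiency. The algorithm then averages exactly the efficient firms, and the limit laws are those of weighted sums of errors. Like Jung's theorem, the result concerns nonrandom tuning sequences. We have not treated tuning by an information criterion.

## A Proofs of the lemmas and the theorem

**Proof of Lemma 4.1** Given the inputs, $z$ has mean zero and variance $\sigma^2H$. Hence $z=O_p(1)$ and $\sqrt n(\tilde\beta-\beta_0)=H^{-1}z=O_p(1)$. Put

$$w_j=\frac{\Lambda}{2\sqrt n}\,|\tilde\beta_j|^{-\gamma_\beta}=\tfrac12\Lambda n^{(\gamma_\beta-1)/2}\,|\sqrt n\,\tilde\beta_j|^{-\gamma_\beta}.$$

By Assumption 4.2, $w_j\to_p0$ for $j\in A$ and $w_j\to_p\infty$ for $j\notin A$.

Let $h=\sqrt n(\hat\beta-\beta_0)$ and $g=z-Hh$. The optimality conditions for (2.2) say that $|g_j|\le w_j$, with $g_j=w_j\operatorname{sgn}\hat\beta_j$ whenever $\hat\beta_j\ne0$. In particular $g_jh_j\ge0$ for $j\notin A$. So, w.p.a.1,

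$$\underline\lambda\|h\|^2\le h'Hh=h'z-h'g\le\|h\|\,(\|z\|+\|w_A\|).$$

Thus $h=O_p(1)$, and hence $g=O_p(1)$. For $j\notin A$ this gives $|g_j|<w_j$ w.p.a.1, which forces $\hat\beta_j=0$. For $j\in A$, consistency gives $\hat\beta_j\ne0$ w.p.a.1. The rows indexed by $A$ now read $H_{AA}h_A=z_A-g_A=z_A+o_p(1)$. ∎

**Proof of Lemma 4.2** Since $E$ is nonempty and all $u_{0,k}\ge0$, the maximum of the $\tilde a_k$ is within $c/2$ of $\alpha_0$. Therefore $|\tilde u_i-u_{0,i}|\le c$ for all $i$. So $\tilde u_i\le c$ on $E$, while $\tilde u_i\ge\eta-c>c$ on $I$. By (4.1), every number $m$ within $c/2$ of $\alpha_0$ satisfies

$$m-a_i\le c\le\tau_i\quad(i\in E),\qquad\qquad m-a_i>c>\tau_i\quad(i\in I). \tag{A.1}$$

The efficient firms come first in the list, because $\alpha_0-c/2>\alpha_0-\eta+c/2$. As long as the pool contains only efficient firms, its average is within $c/2$ of $\alpha_0$. By (A.1), the algorithm admits every efficient firm and refuses the first inefficient one. Taking $m=\bar a_E$ in (A.1) gives $\hat u_i>0$ on $I$. The bound on $\tau_i$ follows from $\tilde u_i\ge\eta-c>\eta/2$. ∎

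**Proof of the Theorem**

*Selection.* Since $T^*\le T$ for $N\ge3$, Assumption 4.2 gives

$$(c\sqrt T)^{1+\gamma}=\tfrac12\Pi\,T^{(\gamma-1)/2}\to\infty,\qquad c\sqrt T\,(c/\eta)^\gamma=\frac{\Pi}{2\sqrt T\,\eta^\gamma}\to0. \tag{A.2}$$

Hence $T^{-1/2}=o(c)$ and $c=o(\eta)$. By Lemma 4.1 and Assumption 4.1(i), uniformly in $i$,

$$a_i-(\alpha_0-u_{0,i})=\bar v_i-\bar x_i'(\hat\beta-\beta_0)=\bar v_i+o_p(T^{-1/2}), \tag{A.3}$$

and the same holds for $\tilde a_i$ with $\tilde\beta$ in place of $\hat\beta$. By Assumption 4.4, the hypotheses of Lemma 4.2 hold w.p.a.1. The two lemmas now give part 1. Lemma 4.2 and (A.2) also give $\max_{i\in I}\tau_i=o_p(T^{-1/2})$.

*Normality.* We use Lindeberg's theorem in the following form. If weights $\omega_{it}$ depend only on the inputs, $\sum\omega_{it}^2\to_ps^2$ for a constant $s$, and $\max|\omega_{it}|\to_p0$, then $\sum\omega_{it}v_{it}\to_dN(0,\sigma^2s^2)$. Indeed, given the inputs, the Lindeberg sum at level $\varepsilon$ is at most

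$$\Big(\sum\omega_{it}^2\Big)\,\mathbb E\big[v_{11}^2\,1\{|v_{11}|\max|\omega_{it}|>\varepsilon\}\ \big|\ \text{inputs}\big]\to_p0.$$

(a) For a fixed vector $\xi$, the quantity $\xi'H_{AA}^{-1}z_A$ has weights $\xi'H_{AA}^{-1}\ddot x_{it,A}/\sqrt n$. They are uniformly $o_p(1)$ by Assumption 4.1, and their squares sum to $\xi'H_{AA}^{-1}\xi\to_p\xi'\Sigma_{A,1}^{-1}\xi$. Apply Lemma 4.1 and the Cramér–Wold device.

(b) Assumptions 4.1(ii) and 4.3 imply $\bar x_{E,A}=O_p(1)$. Average the first equality in (A.3) over $E$, and use $\hat\alpha=\bar a_E$ and Lemma 4.1. This gives

$$\sqrt{N_0T}(\hat\alpha-\alpha_0)=\sum_{i,t}\left\{\frac{1\{i\in E\}}{\sqrt{N_0T}}-\sqrt{\delta_0}\,\frac{\bar x_{E,A}'H_{AA}^{-1}\ddot x_{it,A}}{\sqrt n}\right\}v_{it}+o_p(1).$$

The weights are uniformly $o_p(1)$. Their first part is constant in $t$ and their second sums to zero over $t$, so the two parts are orthogonal. The squares therefore sum to $1+\delta_0\bar x_{E,A}'H_{AA}^{-1}\bar x_{E,A}\to_p\Sigma_\alpha$.

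(c) By (b), (A.3) and the bound on $\tau_i$, uniformly in $i\in I$,

$$\hat u_i-u_{0,i}=(\hat\alpha-\alpha_0)-(a_i-\alpha_0+u_{0,i})-\tau_i=-\bar v_i+o_p(T^{-1/2}),$$

where the first equality holds w.p.a.1. Since $\sqrt T\,\bar v_i\to_dN(0,\sigma^2)$, the proof is complete. ∎

## B Proofs for Section 5

**Proof of Proposition 5.1** (a) Dividing the second sequence in Assumption 4.2(ii) by the first shows that $T^*\to\infty$. Hence $r:=\sqrt{(\log N)/T}\to0$. The exponential moment gives a constant $C$ with $\mathbb E e^{\pm rv_{11}}\le e^{Cr^2}$ for small $r$. By Markov's inequality and a union bound,

$$\Pr(\max_i|\bar v_i|>\varepsilon c)\le2N\exp\{T(Cr^2-\varepsilon cr)\}=2N^{1+C-\varepsilon c/r}.$$

This tends to zero if $c/r\to\infty$. Now

$$(c/r)^{1+\gamma}=\frac{\Pi\,T^{(\gamma-1)/2}}{2(\log N)^{(1+\gamma)/2}}.$$

For $\gamma\ge1$ and $N\ge3$, the right side is at least $\Pi\,T^{*\gamma/2}/(2\sqrt T)$, which diverges.

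(b) Suppose $\{i:\hat u_i=0\}=E$. The pool is then a subset of $E$ consisting of the firms with the largest $a_i$, so $\hat\alpha\ge\bar a_E$. Every $i\in E$ satisfies $\hat\alpha-a_i\le\tau_i$. In the pool this holds because the running average never increases, and outside it because $\hat u_i=0$. Hence $\bar a_E-a_i\le\tau_i$ on $E$. Also,

$$\tilde u_i\ge N_0^{-1}\sum_{k\in E}\tilde a_k-\tilde a_i .$$

Equations (A.2) and (A.3) do not use Assumption 4.4. Together with $\bar v_E=O_p((N_0T)^{-1/2})$, they show that this lower bound and $\bar a_E-a_i$ both equal $-\bar v_i+o_p(c)$, uniformly on $E$. So, outside an event of vanishing probability, any $i\in E$ with $\bar v_i<-2c$ would satisfy $\tau_i<c<\bar a_E-a_i$, a contradiction. The probability that no such firm exists is $(1-q)^{N_0}$.

(c) Replacing $\Pi$ by $K\Pi$ multiplies $c$ by $K^{1/(1+\gamma)}$. Assumptions 4.1, 4.2 and 4.4 survive this change and a change of sign of the errors. These are the only assumptions used in part 1 of the theorem, which proves one direction. Conversely, by (b), consistent selection forces $Nq\to0$. Applying this for every $K$ and both signs gives $N\Pr(|\bar v_1|>\varepsilon c)\to0$ for every $\varepsilon>0$. A union bound gives Assumption 4.4. ∎

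**Proof of Proposition 5.2** For fixed $\alpha$, (2.3) is minimized by $u_i=(\alpha-a_i-\tau_i)_+$. The resulting function of $\alpha$ has derivative

$$2\sum_i\min(\alpha-a_i,\tau_i).$$

This is strictly increasing, because $\tau_i=\infty$ for a firm with $\tilde u_i=0$. Put $D=N_0^{-1}\sum_{i\in I}\tau_i$ and $m=\bar a_E-D$. The proof of the theorem gives $D=o_p(T^{-1/2})$ and $m-\alpha_0=o_p(c)$. So (A.1) applies to $m$ w.p.a.1, and the derivative at $m$ equals

$$2\Big\{N_0(m-\bar a_E)+\sum_{i\in I}\tau_i\Big\}=0.$$

Thus, w.p.a.1, the minimizer has intercept $\hat\alpha-D$, inefficiencies zero on $E$, and inefficiencies $\hat u_i-D>0$ on $I$. This gives conclusions 1, 2(a) and 2(c).

Finally, $|\tilde u_i-u_{0,i}|\le c=o(\eta)$ w.p.a.1, so $\tilde u_i/u_{0,i}\to_p1$ uniformly on $I$. Hence $\sqrt{N_0T}\,D=(1+o_p(1))\,b_{NT}$. If $b_{NT}\to0$, conclusion 2(b) carries over. Otherwise, along a subsequence, the limit in 2(b) is shifted or the statistic diverges. ∎

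**The eigenvalue bounds in Example 5.1** Jung's Assumption 4.1 requires the Gram matrix of each selected model to have eigenvalues between constant multiples of $T$ and $NT$. Suppose $\ell$ firms are selected as efficient. After division by $T$, the Gram matrix of the intercept and the remaining dummies has eigenvalues among $1$ and the roots of $\lambda^2-(N+1)\lambda+\ell=0$. All of these lie in $[\ell/(N+1),\,N+1]$. The inputs are orthogonal to those columns and contribute the eigenvalue $N$. It is therefore enough to show that $\ell\ge N/5$ w.p.a.1.

W.p.a.1 the efficient firms come first in the list. On $E$ we have $\sqrt T\,\tilde u_i=O_p(\sqrt{\log N})$ uniformly, so $\min_{i\in E}\sqrt T\,\tau_i\to_p\infty$ because $\kappa>\gamma/2$.

Let $Z_1\ge Z_2\ge\cdots$ be the ordered values of $\sqrt T\,\bar v_i$ on $E$, and put $W_j=-\log(1-\Phi(Z_j))$, where $\Phi$ is the standard normal distribution function. The normal hazard rate exceeds $1/2$ on $[0,\infty)$. So, whenever $Z_{k+1}\ge0$,

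$$\frac1k\sum_{j\le k}(Z_j-Z_{k+1})\le\frac2k\sum_{j\le k}j\,(W_j-W_{j+1}).$$

The $W_j$ are ordered standard exponentials, so the variables $j(W_j-W_{j+1})$ are i.i.d. standard exponential (Rényi, 1953). By the strong law, the right side is $O_p(1)$ uniformly in $k$. The left side is $\sqrt T(m-a_i)$ at the $k$th test of the algorithm. Hence w.p.a.1 the pool contains every efficient firm with $\bar v_i\ge0$, and there are $N/4+o_p(N)$ of these. Increasing $\Pi$ only enlarges the pool. ∎
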